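# SHARP CONVERSE CONVERGENCE RESULTS FOR NEWTON'S METHOD IN THE COMPLEX PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the γ-condition, a standard sufficient condition for the convergence of Newton's method, is also necessary for holomorphic equations in one complex unknown. If the method converges to a simple zero from every point of the disc of radius $R$ about that zero, then the γ-condition on the second derivative holds with $\gamma=1/R$. This value is sharp. The domain is an arbitrary open set, and the iterates may leave the disc. A version for discs with arbitrary centre gives a sharp converse of the semilocal α-test. For the same equations we bound the ratio of convergence in terms of $R$ alone, and we find the exact fraction of $R$ guaranteed by each of three classical radii. For general systems the converse is false. For real analytic gradient systems, convergence from complex starting points forces the self-concordance inequality at the solution, with the best constant.

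*2020 Mathematics Subject Classification:* Primary 65H05, 30F45; Secondary 37F10, 49M15.

*Key words and phrases:* Newton's method, radius of convergence, ratio of convergence, γ-condition, necessary condition, hyperbolic metric.

## 1. Introduction

This study concerns the set of initial guesses from which a simple solution $x^\star$ of an equation

$$F(x)=0 \tag{1.1}$$

can be computed by Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x)\qquad(n\ge0). \tag{1.2}$$

Unless stated otherwise, $F$ is holomorphic on an open set $\mathcal D\subseteq\mathbb C$. We write $U(x,r)$ for the open disc with centre $x$ and radius $r$.

A local convergence theorem turns a bound on the derivatives of $F$ into a ball of good initial guesses. Rheinboldt [10] and Argyros [1] use Lipschitz bounds. Traub and Woźniakowski [13] and Smale [12] use the Taylor coefficients at $x^\star$. Wang [14] uses the γ-condition

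$$\left|\frac{F''(x)}{F'(x^\star)}\right|\le\frac{2\gamma}{(1-\gamma|x-x^\star|)^3} \tag{1.3}$$

and obtains the radius $(5-\sqrt{17})/(4\gamma)$. General majorants are treated in [4], [14]. Argyros and Hilout [2] introduced a two-parameter γ-type condition and compared the resulting radii. They asked which conditions lead to the largest radius and the smallest ratio of convergence.

All these results are lower bounds for the true radius $R$ of convergence. When such a bound is called optimal, this means that it is attained by one specially constructed equation. It leaves open whether, for a given equation, some other condition could certify a far larger disc. To decide this one must answer the reverse question:

*What must be true of $F$ if Newton's method converges on a disc?*

Our main result, Theorem 2.7, states that convergence to a simple zero from every point of $U(x_0,\rho)$ implies the sharp estimate

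$$\frac{\rho^2}{2}\,|F''(x)|\le\frac{|F(x_0)|+\rho\,|F'(x_0)|}{(1-|x-x_0|/\rho)^3}\qquad(x\in U(x_0,\rho)). \tag{1.4}$$

For $x_0=x^\star$ this is exactly (1.3), with $\gamma=1/\rho$. Hence, whenever $R$ is finite, the least admissible constant $\gamma(x^\star)$ satisfies

$$\frac{5-\sqrt{17}}4\le\gamma(x^\star)\,R\le1 .$$

So no condition of any kind can enlarge Wang's radius by a factor greater than $4.57$, for any holomorphic scalar equation.

Two special cases of (1.4) are classical in substance. For $x=x_0=x^\star$ it follows from Schwarz's lemma on the basin of attraction. If $x_0=x^\star$ and $N$ is assumed to map the disc into itself, then $F$ is starlike of order $1/2$ there, and (1.4) follows from Robertson's coefficient bound [11]. The difficulty is that a convergent sequence may first travel far from the disc.

We handle this with the hyperbolic metric of the basin, a tool used in [5] to prove lower bounds on the size of Newton basins of polynomials. We combine the reflection principle of Jørgensen [6] and Minda [8] with a coefficient estimate of Ma and Minda [7].

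Section 2 contains the converse theorems. Section 3 treats the ratio of convergence, compares the known radii with $R$, and closes with systems and a numerical example.

## 2. Converse convergence analysis of Newton's method (1.2)

Put $\mathbb D=U(0,1)$. For a bounded domain $V\subset\mathbb C$, let $\lambda_V$ and $d_V$ be the hyperbolic density and distance. They are normalized so that $\lambda_{\mathbb D}(z)=1/(1-|z|^2)$, and thus $\Delta\log\lambda_V=4\lambda_V^2$.

**Definition 2.1.** A disc $U(x_0,\rho)\subseteq\mathcal D$ is a *convergence disc* if, from each of its points, the sequence (1.2) is well defined and converges to a simple zero of $F$ in $\mathcal D$. The *true radius* $R$ of a simple zero $x^\star$ is the supremum of the radii of the convergence discs centred at $x^\star$.

Let $F'(x_0)\ne0$ and $\gamma>0$. We say that $F$ satisfies the *γ-condition at $x_0$* if $U(x_0,1/\gamma)\subseteq\mathcal D$ and (1.3), with $x_0$ in place of $x^\star$, holds on that disc. The infimum of such $\gamma$ is denoted by $\gamma(x_0)$.

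The *basin* $\mathcal A$ of a simple zero $x^\star$ is the set of points from which (1.2) is well defined and converges to $x^\star$. Since $N(x^\star)=x^\star$ and $N'(x^\star)=0$, the basin is open. The map $N:\mathcal A\to\mathcal A$ is holomorphic, and its iterates $N^n$ tend to $x^\star$ locally uniformly. Let $\mathcal A_0$ be the component of $\mathcal A$ that contains $x^\star$.

We need five lemmas. The first allows us to work in bounded domains.

**Lemma 2.2.** *Every compact subset of $\mathcal A_0$ lies in a bounded domain $V\subseteq\mathcal A_0$ with $x^\star\in V$ and $N(V)\subseteq V$.*

*Proof.* Choose a domain $W$, relatively compact in $\mathcal A_0$, that contains the compact set and $x^\star$. If $N$ is constant on $\mathcal A_0$, take $V=W$. Otherwise each $N^n(W)$ is a bounded domain containing $x^\star$, and we take $V=\bigcup_{n\ge0}N^n(W)$. This union is bounded because $N^n\to x^\star$ uniformly on $W$. □

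The second lemma says that a short step forces a small derivative.

**Lemma 2.3.** *Let $V$ be a bounded domain. Let $\Phi:V\to V$ be holomorphic, with $\Phi(\xi)=\xi$ and $\Phi'(\xi)=0$ for some $\xi\in V$. Then, for all $z\in V$,*

$$\tanh d_V(\xi,\Phi(z))\le\tanh^2d_V(\xi,z) \tag{2.1}$$

*and*

$$\nu(z):=\frac{\lambda_V(\Phi(z))\,|\Phi'(z)|}{\lambda_V(z)}\le\min\bigl\{1,\ e^{2d_V(z,\Phi(z))}-1\bigr\}. \tag{2.2}$$

*Proof.* Let $\pi:\mathbb D\to V$ be a universal covering with $\pi(0)=\xi$. Lift $\Phi$ to $B:\mathbb D\to\mathbb D$, so that $\pi\circ B=\Phi\circ\pi$ and $B(0)=0$. Then $B(w)=w^2\omega(w)$ with $|\omega|\le1$. Choose $w\in\pi^{-1}(z)$ of least modulus $t$, so that $t=\tanh d_V(\xi,z)$. Now $|B(w)|\le t^2$ gives (2.1). The triangle inequality then gives

$$e^{2d_V(z,\Phi(z))}\ge\frac{1+t}{1-t}\cdot\frac{1-t^2}{1+t^2}=1+\frac{2t}{1+t^2}.$$

It remains to show that $\nu(z)\le2t/(1+t^2)$. This is a case of Goluzin's inequality (see [3]), and we verify it directly. Put $a=|\omega(w)|$. The Schwarz–Pick lemma for $\omega$ yields

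$$\nu(z)=\frac{(1-t^2)|B'(w)|}{1-|B(w)|^2}\le\frac{2ta(1-t^2)+t^2(1-a^2)}{1-t^4a^2}.$$

Subtracting the right side from $2t/(1+t^2)$ leaves

$$\frac{t(1-a)\,\bigl[2+2t^4a-t(1+t^2)(1+a)\bigr]}{(1+t^2)(1-t^4a^2)}.$$

The bracket is affine in $a$. It equals $2-t-t^3>0$ at $a=0$ and $2(1-t)(1-t^3)>0$ at $a=1$. □

The third lemma collects known facts. Part (a), and the convexity used in part (b), are due to Jørgensen [6] and Minda [8]. We also use the following theorem of Ma and Minda [7]:

*If $\varphi(z)=b_1z+b_2z^2+\cdots$ maps $\mathbb D$ univalently onto a hyperbolically convex subset of $\mathbb D$, then*

$$|b_2|\le|b_1|\,(1-|b_1|^2). \tag{2.3}$$

**Lemma 2.4.** *Let $V$ be a bounded domain containing $\overline{\mathbb D}$. Put $\mu(z)=(1-|z|^2)\lambda_V(z)$ for $z\in\mathbb D$.*

*(a) If $0<r\le1$, $\zeta\in V$ and $|\zeta|\ge r$, then $\lambda_V(\zeta)\ge r^2|\zeta|^{-2}\lambda_V(r^2/\bar\zeta)$.*

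*(b) We have $0<\mu<1$. Along every smooth path in $\mathbb D$, parametrized by $d_{\mathbb D}$-arclength $s$,*

$$\left|\frac{d\mu}{ds}\right|\le2\mu(1-\mu^2). \tag{2.4}$$

*Proof.* (a) Denote the right side by $\lambda^*(\zeta)$. It satisfies $\Delta\log\lambda^*=4\lambda^{*2}$. The function $\log(\lambda_V/\lambda^*)$ vanishes on $|\zeta|=r$ and tends to $+\infty$ at $\partial V$. At a negative minimum its Laplacian $4(\lambda_V^2-\lambda^{*2})$ would be negative, which is impossible.

(b) Since $V$ properly contains $\mathbb D$, we have $\mu<1$. Let $\varphi:\mathbb D\to\mathbb D$ be a branch, over $\mathbb D$, of the inverse of a universal covering of $V$. It is univalent, and

$$\mu(z)=\frac{(1-|z|^2)|\varphi'(z)|}{1-|\varphi(z)|^2}.$$

Letting $|\zeta|\downarrow r$ in (a) gives $\partial_r\bigl(r\lambda_V(re^{i\theta})\bigr)\ge0$. Thus the circles $|z|=r<1$ have nonnegative geodesic curvature for $\lambda_V$. Their images under $\varphi$ are smooth Jordan curves of nonnegative hyperbolic curvature, so they bound hyperbolically convex domains. Hence $\varphi(\mathbb D)$ is hyperbolically convex.

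By composing $\varphi$ on both sides with automorphisms of $\mathbb D$, it suffices to check (2.4) at $z=0$ with $\varphi(0)=0$. There $\mu=|b_1|$ and $|\nabla\mu|=2|b_2|$, and (2.3) applies. □

**Lemma 2.5.** *If $0<a\le b$, then $\min\{1,e^a-1\}\,e^{\,b-a^2/b}\le e^b-1$.*

*Proof.* The left side decreases in $a$ for $a\ge\log2$, so we may assume $a\le\log2$. For $b\ge a$ put $\chi(b)=\log(1-e^{-b})+a^2/b$. Then

$$\chi(a)=\log(e^a-1)\le0=\chi(\infty),$$

and we must show that $\chi(b)\ge\chi(a)$.

We have $b^2\chi'(b)=k(b)-a^2$, where $k(b)=b^2/(e^b-1)$ and $k(a)\ge a^2$. The derivative $k'$ has the sign of $2(1-e^{-b})-b$, a concave function that vanishes at $0$. So $k$ first increases and then decreases, and $\{k\ge a^2\}$ is an interval containing $a$. Therefore $\chi$ is first nondecreasing and then nonincreasing on $[a,\infty)$. It follows that $\chi\ge\min\{\chi(a),\chi(\infty)\}=\chi(a)$. □

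The last lemma is the central step. It turns (2.2) into an inequality in which the unknown domain $V$ no longer appears.

**Lemma 2.6.** *Let $V$ and $\Phi$ be as in Lemma 2.3, and suppose that $\overline{\mathbb D}\subset V$. For $z\in\mathbb D$ put $p=|z-\Phi(z)|$ and $q=|1-\bar z\,\Phi(z)|$. Then*

$$(1-|z|^2)^2\,|\Phi'(z)|\le2p\,(p+q). \tag{2.5}$$

*Proof.* We may assume that $\Phi$ is not constant. Write $\zeta=\Phi(z)$, and recall the identity

$$q^2-p^2=(1-|z|^2)(1-|\zeta|^2). \tag{2.6}$$

*Case $|\zeta|<1$.* If $\zeta=z$, then $\Phi'(z)=0$ by (2.2). Otherwise join $z$ to $\zeta$ by the geodesic of $\mathbb D$, of length $\ell$, and set

$$b=2\ell=\log\frac{q+p}{q-p},\qquad a=2\int_0^\ell\mu\,ds\le b .$$

This path has $d_V$-length $a/2$, so $\nu(z)\le\min\{1,e^a-1\}$ by (2.2). By (2.4) and the Cauchy–Schwarz inequality,

$$\log\frac{\mu(z)}{\mu(\zeta)}\le2\int_0^\ell(1-\mu^2)\,ds\le b-\frac{a^2}{b}.$$

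Lemma 2.5 now gives

$$\frac{(1-|z|^2)|\Phi'(z)|}{1-|\zeta|^2}=\nu(z)\,\frac{\mu(z)}{\mu(\zeta)}\le e^b-1=\frac{2p}{q-p}.$$

Multiplying by (2.6), we obtain (2.5).

*Case $|\zeta|>1$.* Here $q<p$. Put $\zeta^*=1/\bar\zeta$, so that $\tanh d_{\mathbb D}(z,\zeta^*)=q/p$. The two parts of Lemma 2.4 give

$$\lambda_V(\zeta)\ge\frac{\mu(\zeta^*)}{|\zeta|^2-1},\qquad\frac{\mu(z)}{\mu(\zeta^*)}\le e^{2d_{\mathbb D}(z,\zeta^*)}=\frac{p+q}{p-q}.$$

Using $\nu(z)\le1$ and (2.6), we get

$$(1-|z|^2)^2|\Phi'(z)|\le\frac{(1-|z|^2)\,\mu(z)}{\lambda_V(\zeta)}\le(p^2-q^2)\,\frac{p+q}{p-q}=(p+q)^2\le2p(p+q).$$

*Case $|\zeta|=1$.* Since $\Phi$ is an open map, this follows from the other cases by continuity. □

We can now prove the main result.

**Theorem 2.7.** *Let $F$ be holomorphic on an open set $\mathcal D\subseteq\mathbb C$, and let $U(x_0,\rho)$ be a convergence disc. Then (1.4) holds. In particular, if $F''(x_0)\neq0$, then*

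$$\rho\le\frac{|F'(x_0)|+\sqrt{|F'(x_0)|^2+2\,|F(x_0)F''(x_0)|}}{|F''(x_0)|}. \tag{2.7}$$

*For every value of $|F(x_0)|/(\rho|F'(x_0)|)$ in $[0,1/3)$, there is an example with equality in (1.4) along a whole radius of the disc.*

*Proof.* Newton's method commutes with affine changes of variable, so let $U(x_0,\rho)=\mathbb D$. The basins of different simple zeros are open and disjoint. Hence $\mathbb D$ lies in one component $\mathcal A_1$ of one basin $\mathcal A$.

We first show that (2.5) holds for $\Phi=N$.

Suppose that $\mathcal A_1=\mathcal A_0$. For $0<s<1$, Lemmas 2.2 and 2.6 apply to $N(sz)/s$, which is the Newton map of $F(sz)$. Letting $s\to1$ gives (2.5).

Suppose that $\mathcal A_1\ne\mathcal A_0$. The connected set $N(\mathcal A_1)$ lies in a component of $\mathcal A$. That component is not $\mathcal A_1$, because every orbit eventually enters $\mathcal A_0$. So $|N|\ge1$ on $\mathbb D$, and the Schwarz–Pick lemma for $1/N$ gives

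$$(1-|z|^2)^2|N'(z)|\le(1-|z|^2)(|N(z)|^2-1)=p^2-q^2\le2p(p+q).$$

Now substitute $z-N=F/F'$ and $N'=FF''/F'^2$ into (2.5). We obtain

$$(1-|z|^2)^2|F''(z)|\le2\,|F(z)|+2\,\bigl|(1-|z|^2)F'(z)+\bar zF(z)\bigr|. \tag{2.8}$$

This holds where $F(z)\ne0$, and hence on all of $\mathbb D$ by continuity.

We integrate (2.8) along a radius, which after a rotation is $[0,1)$. Define

$$g_0(t)=\frac{F(t)}{\sqrt{1-t^2}},\qquad g_1(t)=\frac{(1-t^2)F'(t)+tF(t)}{\sqrt{1-t^2}},\qquad g_2(t)=(1-t^2)^{3/2}F''(t).$$

Differentiation gives

$$(1-t^2)g_0'=g_1,\qquad(1-t^2)g_1'=g_0+g_2 .$$

The function $S=|g_0|+|g_1|$ is locally Lipschitz, and (2.8) says that $|g_2|\le2S$. Therefore, almost everywhere,

$$(1-t^2)S'\le S+|g_2|\le3S. \tag{2.9}$$

It follows that $S(t)\le S(0)\bigl(\frac{1+t}{1-t}\bigr)^{3/2}$. Hence

$$|F''(t)|\le\frac{2S(t)}{(1-t^2)^{3/2}}\le\frac{2\,(|F(0)|+|F'(0)|)}{(1-t)^3}.$$

This is (1.4). Taking $x=x_0$ and solving for $\rho$ gives (2.7).

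For sharpness, let $0\le a<1$, and define on $\mathbb C\setminus\{1\}$

$$F_a(x)=\frac{(x+a)(1+ax)}{1-x}=a+(1+a+a^2)\,x+(1+a)^2\frac{x^2}{1-x}. \tag{2.10}$$

Let $T(x)=(x+a)/(1+ax)$, an automorphism of $\mathbb D$. From

$$\frac{F_a'(x)}{F_a(x)}=\frac1{x+a}+\frac a{1+ax}+\frac1{1-x}$$

one finds $T(N(x))=T(x)^2$. So (1.2) converges to $-a$ from every point of $\mathbb D$. Moreover,

$$F_a''(x)=\frac{2(1+a)^2}{(1-x)^3},\qquad F_a(0)+F_a'(0)=(1+a)^2 .$$

Thus (1.4) is an equality on $[0,1)$. Finally, $a/(1+a+a^2)$ takes every value in $[0,1/3)$. □

For a polynomial of degree at least two with simple zeros, (2.7) bounds the distance from any point to the set where Newton's method fails. It uses only $F$, $F'$ and $F''$ at that point.

Centring the disc at the solution gives the converse of the local theory.

**Theorem 2.8.** *Let $x^\star$ be a simple zero of the holomorphic function $F$, with true radius $R<\infty$. Then $F$ satisfies the γ-condition at $x^\star$ with $\gamma=1/R$, and*

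$$\frac{5-\sqrt{17}}4\le\gamma(x^\star)\,R\le1. \tag{2.11}$$

*With $\gamma=1/R$, equality holds in (1.3) at some point of $U(x^\star,R)$ if and only if, on that disc,*

$$F(x)=\frac{F'(x^\star)\,(x-x^\star)}{1-\varepsilon\,(x-x^\star)/R},\qquad|\varepsilon|=1. \tag{2.12}$$

*Proof.* The γ-condition, and with it the upper bound, is (1.4) for $x_0=x^\star$ and $\rho=R$.

The lower bound is Wang's theorem [14]. Indeed, put $s=\gamma|x-x^\star|$. For $s<1-1/\sqrt2$, integration of (1.3) gives

$$|N(x)-x^\star|\le\frac{s}{1-4s+2s^2}\,|x-x^\star| ,$$

and the factor is less than $1$ for $s<(5-\sqrt{17})/4$.

The functions (2.12) give equality at $x^\star$. For the converse, normalize $x^\star=0$, $R=1$ and $F'(0)=1$, and suppose that equality holds at $t\in[0,1)$. If $t>0$, then (2.9) must be an equality almost everywhere on $[0,t]$, so $|g_2(0)|=2S(0)$ by continuity. In either case $|N''(0)|=|F''(0)|=2$.

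For any domain $V$ from Lemma 2.2, the lift $B$ in the proof of Lemma 2.3 satisfies

$$2=|N''(0)|=\lambda_V(0)\,|B''(0)|\le2\lambda_V(0). \tag{2.13}$$

Suppose that $\mathcal A_0\ne\mathbb D$. Choose a bounded domain $W$ with $\mathbb D\subsetneq W\subseteq\mathcal A_0$. A covering $h:\mathbb D\to W$ with $h(0)=0$ has $|h'(0)|>1$. Choose $s<1$ with $s|h'(0)|>1$, and then $V\supset h(s\overline{\mathbb D})$. Schwarz's lemma gives $\lambda_V(0)<1$, contrary to (2.13).

So $N$ maps $\mathbb D$ into itself, and Schwarz's lemma gives $N(z)=\varepsilon z^2$. Solving $F'/F=1/(z-\varepsilon z^2)$ yields (2.12). □

We turn to the semilocal theory. Put $\eta=|F(x_0)/F'(x_0)|$. The α-test of Smale [12], in the form of Wang and Han [15], guarantees convergence from $x_0$ if the γ-condition holds at $x_0$ and $\eta\gamma\le3-2\sqrt2$. Smale's own constant is

$$\gamma_S(x_0)=\sup_{k\ge2}\left|\frac{F^{(k)}(x_0)}{k!\,F'(x_0)}\right|^{1/(k-1)}.$$

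**Corollary 2.9.** *Let $U(x_0,\rho)$ be a convergence disc of the holomorphic function $F$, and put $u=\eta/\rho$.*

*(a) $F$ satisfies the γ-condition at $x_0$ with $\gamma=(1+u)/\rho$.*

*(b) The point $x_0$ passes the test $\eta\gamma\le3-2\sqrt2$ whenever $\rho\ge K\eta$, where*

$$K=\frac{2}{\sqrt{13-8\sqrt2}-1}=6.698\ldots$$

*No smaller constant has this property.*

*(c) We have $\gamma_S(x_0)\le\frac{16}9\,(1+u)/\rho$.*

*Proof.* (a) This follows from (1.4), since $\gamma\ge1/\rho$.

(b) We have $\eta\gamma=u(1+u)$, and this equals $3-2\sqrt2$ at $u=1/K$. For the functions (2.10), with $x_0=0$ and $\rho=1$, the value at the centre forces $\gamma\ge1+u$. So they fail the test for every $u\in(1/K,1/3)$.

(c) Let $x_0=0$ and $\rho=1$. By (1.4) and Cauchy's estimate, for $0<t<1$,

$$\left|\frac{F^{(k)}(0)}{k!\,F'(0)}\right|\le\frac{2\,(1+u)}{k(k-1)\,t^{k-2}(1-t)^3}.$$

Take $t\to0$ for $k=2$, $t=1/4$ for $k=3$, $t=1/2$ for $k=4$, and $t=9/16$ for $k\ge5$. In each case the bound is at most $(1+u)(16/9)^{k-1}$. □

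For entire $F$, the Taylor series gives $\gamma(x^\star)\le\gamma_S(x^\star)$. So at every simple zero of a non-affine entire function,

$$\frac{5-\sqrt{17}}4\le\gamma_S(x^\star)\,R\le\frac{16}9 .$$

We do not know whether $16/9$ can be replaced by $1$.

## 3. Radius and ratio of convergence

The radius and the ratio in the question of [2] are not independent, since a large true radius forces a small ratio.

**Theorem 3.1.** *Let $x^\star$ be a simple zero of the holomorphic function $F$, with true radius $R<\infty$.*

*(a) If $0<|x_0-x^\star|<R/2$, then $|x_1-x^\star|<|x_0-x^\star|$.*

*(b) If $|x_0-x^\star|<(2-\sqrt3)R$, then*

$$|x_{n+1}-x^\star|\le\frac1R\,|x_n-x^\star|^2\qquad(n\ge0). \tag{3.1}$$

*The factor $1/R$ cannot be decreased, and the constant $2-\sqrt3$ cannot be increased.*

*Proof.* We rescale a radius $R'<R$ to $1$, and let $R'\to R$ at the end. By Lemma 2.2 we may then assume that $x^\star=0$, $\overline{\mathbb D}\subset V$ and $N(V)\subseteq V$, with $V$ bounded. Let $0<r=|x_0|\le1/2$. Put $A=\operatorname{artanh}\mu(0)$ and $\kappa=\coth A$.

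Consider a path in $\mathbb D$ that starts at $0$ and is parametrized by $d_V$-arclength $\tau$. Then $ds=d\tau/\mu$, and (2.4) gives

$$\tanh(A-2\tau)\le\mu\le\tanh(A+2\tau). \tag{3.2}$$

Let $L$ be the $d_V$-length of the segment $[0,x_0]$, and put $w=\tanh L\le r$. By (3.2),

$$\operatorname{artanh}r\ge\int_0^L\coth(A+2\tau)\,d\tau=\tfrac12\log(\cosh2L+\kappa\sinh2L).$$

Solving for $\kappa$, we get

$$\kappa\le\kappa_1:=\frac{r-w^2}{w(1-r)}.$$

Put $m=1-w+w^2$, so that $m\ge3/4>r$, and define

$$E=\frac{w^2(\kappa_1-w^2)}{1-\kappa_1w^2}=\frac{w\,(rm-w^2)}{m-r}>0 .$$

Direct expansion gives

$$(m-r)(r-E)=r\bigl(1-r-2w(1-w)\bigr)+(1-r)w^3>0 \tag{3.3}$$

and

$$(m-r)(r^2-E)=(r-w)\bigl(r-r^2-2rw-(1-r)w^2\bigr)\ge(r-w)\,r\,(1-4r+r^2). \tag{3.4}$$

So (a) and (b) follow once we show that $|x_1|\le E$.

By (2.1), a path of $d_V$-length at most $L'=\operatorname{artanh}w^2$ joins $0$ to $x_1$. We have

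$$\frac{\sinh(A-2L')}{\sinh A}=\cosh2L'-\kappa\sinh2L'\ge\frac{1+w^4-2\kappa_1w^2}{1-w^4}=\frac{1-E}{1+E}>0 .$$

In particular $2L'<A$. By (3.2), every initial part of the path that lies in $\mathbb D$ has $d_{\mathbb D}$-length at most

$$\int_0^{L'}\coth(A-2\tau)\,d\tau=\frac12\log\frac{\sinh A}{\sinh(A-2L')}\le\operatorname{artanh}E .$$

Hence the path never leaves $\{|z|\le E\}$, and $|x_1|\le E$.

For $F(x)=x/(1-x)$ we have $N(x)=x^2$ and $R=1$, so (3.1) is an equality.

To see that $2-\sqrt3$ is optimal, fix $r\in(2-\sqrt3,1)$. For $0<c<1$ and $\delta>0$, let

$$P(z)=\frac{1-cz}{1+cz},\qquad\pi(z)=z\,(1+\delta P(z)).$$

For small $\delta$, the map $\pi$ is univalent on $\overline{\mathbb D}$, and $|\pi|>1$ on the unit circle. So $\mathcal D=\pi(\mathbb D)$ contains $\mathbb D$. Define $N$ on $\mathcal D$ by $N(\pi(z))=\pi(-z^2)$. Its only fixed point is $0$, and it is the Newton map of the holomorphic function

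$$F(x)=x\exp\int_0^x\frac{N(\zeta)\,d\zeta}{\zeta\,(\zeta-N(\zeta))}.$$

For this function $R\ge1$, and

$$|N(r)|=r^2\bigl(1+\delta\,(P(-r^2)-2P(r))+O(\delta^2)\bigr).$$

As $c\to1$, the coefficient $P(-r^2)-2P(r)$ tends to $(4r-1-r^2)/(1-r^2)>0$. For suitable $c$ and $\delta$, the point $x_0=r\le rR$ therefore violates (3.1). □

We next compare the known radii with the true one, giving each its best possible constants. For $U(x^\star,r)\subseteq\mathcal D$, let $l(r)$ be the least Lipschitz constant of $F'/F'(x^\star)$ on that disc. Let $l_0(r)$ be the least constant such that $|F'(x)/F'(x^\star)-1|\le l_0(r)|x-x^\star|$ there. The radii of Rheinboldt [10], Argyros [1] and Wang [14] are then

$$r_R=\sup\{r:3\,l(r)\,r\le2\},\qquad r_A=\sup\{r:(2l_0(r)+l(r))\,r\le2\},\qquad r_\gamma=\frac{5-\sqrt{17}}{4\gamma(x^\star)}.$$

Each of them is at most $R$.

**Proposition 3.2.** *Let $t_0=0.1822\ldots$ be the real root of $3t=(1-t)^3$. Under the hypotheses of Theorem 3.1,*

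$$\frac{r_R}R\ge t_0,\qquad\frac{r_A}R\ge1-2^{-1/3}=0.2062\ldots,\qquad\frac{r_\gamma}R\ge\frac{5-\sqrt{17}}4=0.2192\ldots$$

*All three are equalities for $F(x)=x/(1-x)$.*

*Proof.* Let $r=tR$ with $0<t<1$. By Theorem 2.8 and one integration,

$$l(r)\,r\le\frac{2t}{(1-t)^3},\qquad l_0(r)\,r\le\frac1{(1-t)^2}-1 .$$

Hence $(2l_0(r)+l(r))\,r\le2(1-t)^{-3}-2$. This gives the first two bounds, and the third is the upper bound in (2.11). For $x/(1-x)$ every estimate used is an equality. □

**Remark 3.3.** The $(\gamma_0,\gamma)$-condition of [2] uses the bounds

$$\left|\frac{F''(x^\star)}{F'(x^\star)}\right|\le2\gamma_0,\qquad\left|\frac{F'''(x)}{F'(x^\star)}\right|\le\frac{6\gamma^2}{(1-\gamma|x-x^\star|)^4}.$$

These are necessary too. By Theorem 2.8 and Corollary 2.9(c), they hold on $U(x^\star,1/\gamma)$ with $\gamma_0=1/R$ and $\gamma=16/(9R)$.

We have left the radius $(5-\sqrt{13})/(6\gamma)$ of [2] out of Proposition 3.2. It is derived from identity (2.3) of that paper, which has the weight $1-t$ where Taylor's formula gives $t$. With the weight $t$, the same argument gives Wang's radius.

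**Remark 3.4.** Theorem 2.8 does not extend to general systems. For $F(x,y)=(x,\ y+Mx^2)$ on $\mathbb C^2$ we have $N(x,y)=(0,Mx^2)$. The method reaches the solution in two steps from every point, although $F''$ can be arbitrarily large.

For gradient systems the sharp bound at the solution does survive, in every dimension.

**Proposition 3.5.** *Let $\psi$ be holomorphic on an open set $\mathcal D\subseteq\mathbb C^d$ and real on $\mathcal D\cap\mathbb R^d$. Let $x^\star\in\mathcal D\cap\mathbb R^d$, and suppose that $\psi''(x^\star)$ is positive definite. Put $\|h\|=\psi''(x^\star)[h,h]^{1/2}$ for $h\in\mathbb R^d$.*

*Suppose that Newton's method for $F=\nabla\psi-\nabla\psi(x^\star)$ converges to $x^\star$ from every point $x^\star+th$, where $h\in\mathbb R^d$, $\|h\|=1$, $t\in\mathbb C$ and $|t|<R$. Then*

$$|\psi'''(x^\star)[h,h,h]|\le\frac2R\,\|h\|^3\qquad(h\in\mathbb R^d), \tag{3.5}$$

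*and the constant $2$ is best possible.*

*Proof.* After a real affine change of variables, $x^\star=0$ and $\psi''(0)=I$. Then $N(x)=Q(x)+O(\|x\|^3)$, where $Q(x)=\frac12F''(0)[x,x]$.

Let $v$ maximize $\frac12\psi'''(0)[h,h,h]$ on the real unit sphere, and let $c\ge0$ be the maximum. The Lagrange multiplier rule gives $Q(v)=cv$. By induction,

$$N^n(tv)=c^{2^n-1}\,t^{2^n}v+O(t^{2^n+1}).$$

For $r<R$, these holomorphic functions of $t$ tend to $0$ uniformly on $|t|\le r$. By Cauchy's estimate the numbers $c^{2^n-1}r^{2^n}$ are bounded, so $cr\le1$. This proves (3.5).

For $\psi(x)=\sum_i(x_i-\log x_i)$ and $x^\star=(1,\dots,1)$, each step squares every $1-x_i$. So the hypothesis holds with $R=1$, and (3.5) is an equality for $h=(1,0,\dots,0)$. □

If the hypotheses hold with the same $R$ at every point $x^\star$ of a convex open set in $\mathbb R^d$, then (3.5) says that $R^2\psi$ satisfies the standard self-concordance inequality of Nesterov and Nemirovskii [9] on that set.

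We end with the test equation used in [2].

**Example 3.6.** Let $F(x)=e^x-1$ on $\mathcal D=\mathbb C$, and let $x^\star=0$. Then $N(x)=e^{-x}-1+x$ and $\gamma(0)=1/2$. So $r_\gamma=0.438\ldots$, and (2.11) gives $R\le2$.

Theorem 3.1 gives more. If $R\ge1.71$, then (3.1) applies to $x_0=-r$ with $r=0.458$. But

$$\frac{N(-r)}{r^2}>\frac12+\frac r6+\frac{r^2}{24}>0.585>\frac1{1.71},$$

which contradicts (3.1). On the other hand, $|N(x)|\le e^{|x|}-1-|x|<|x|$ for $0<|x|\le1.25$. Therefore

$$1.25\le R<1.71 .$$

On the real line, Newton's method converges for this equation from every point, because $F$ is increasing and convex. So complex starting points are essential in the converse theorems above.
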